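# On the limits of global convergence for continuous asynchronous methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pott showed that auxiliary unknowns make asynchronous iterations locally convergent at every regular root, whether or not the Jacobian is related to an M-matrix. We ask whether any device of this kind gives global convergence. We admit all stationary iterations with finitely many real variables, each read with its own delay, whose updates are continuous and use a bounded number of evaluations of the function and its derivatives. Convergence has to be stable: all variables converge, from all starting values, for all admissible delays and all errors tending to zero. The problems are the equations $\nabla f(x)=0$ in $\mathbb R^n$, where $f$ is smooth, strongly convex and equal to a fixed quadratic outside the unit ball. The method knows an upper bound for the Hessian, but no positive lower bound. The synchronous gradient method solves all these problems. We prove that an asynchronous method solving all of them exists for $n=2$ and for no $n\ge3$. If the updates may also minimize $f$ exactly over affine subspaces of dimension up to $d$, such a method exists if and only if $n\le d+2$.

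**Key words:** Asynchronous iterations, nonlinear equations, global convergence, convex functions, Newton-Schulz methods.

**AMS(MOS) subject classification.** 65H10, 65Y05, 90C25.

## 1 Introduction

The asynchronous iterations of Chazan and Miranker [4] and Baudet [1] look for a fixed point of an operator $G:\mathbb R^N\to\mathbb R^N$ by updating its components independently, from values of different ages. We ask which equations can be solved globally in this way if $G$ may be designed freely. This section fixes the notion of convergence and expresses it in terms of boxes. Throughout, $G$ is continuous.

**Definition 1.1** Let starting vectors $z(0),\dots,z(j_0)$, sets $J_j\subset\{1,\dots,N\}$, integers $0\le s_l(j)\le j$ and errors $e(j)\in\mathbb R^N$ be given. The sequence defined for $j\ge j_0$ by

$$z_i(j+1):=\begin{cases}z_i(j), & i\notin J_j,\\ G_i\big(z_1(s_1(j)),\dots,z_N(s_N(j))\big)+e_i(j), & i\in J_j,\end{cases}\tag{1}$$

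is an *asynchronous iteration*. It is *admissible* if all $s_l(j)$ tend to infinity and every component is updated infinitely often. It is *regulated* if the delays $j-s_l(j)$ and the gaps between updates of each component are bounded. It is *exact* if all errors vanish.

As in [1] and [10], the component being updated may itself be read with a delay. Iterations with memory, which use several delayed vectors, reduce to (1) when these vectors are given equal delays. Our negative result therefore covers them too.

**Definition 1.2** $G$ *converges stably* to $z^*$ if every admissible iteration with $e(j)\to0$ converges to $z^*$.

**Definition 1.3** A *box* is a product $B=B_1\times\dots\times B_N$ of compact intervals, its *sides*, which may be single points. It is

(i) *reproducing* if $B_i\subset G_i(B)$ for all $i$,

(ii) *trapping* if $G(B)$ lies in the interior of $B$.

Since $G_i(B)$ is an interval, (i) holds as soon as the end points of $B_i$ belong to $G_i(B)$. In particular, two fixed points span a reproducing box.

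We use *signed indices* $\alpha\in\{\pm1,\dots,\pm N\}$ and put $z_{-i}:=-z_i$. A box then has the form $\{z: z_\alpha\le c_\alpha\ \forall\alpha\}$, where $c_\alpha$ is the maximum of $z_\alpha$ on it. We call the $c_\alpha$ its *bounds*.

A *round* of an iteration is a stretch of steps which updates every component and reads only values written in the preceding round. The first round reads the starting vectors. A round *spans* $B$ if it writes both end points of every side of $B$.

**Lemma 1.4** *(i) Let $B$ be reproducing and $\delta>0$. With starting vectors in $B$ there are*

*(a) an admissible iteration with $|e(j)|\le\delta$ and $e(j)\to0$, all of whose rounds span $B$;*

*(b) a regulated iteration with $|e(j)|\le\delta$, all of whose rounds span $B$;*

*(c) exact iterations in which any prescribed number of initial rounds span $B$.*

*(ii) If an admissible iteration with $e(j)\to0$ is bounded, the box with sides $[\liminf z_i(j),\limsup z_i(j)]$ is reproducing.*

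**Proof:** (i) Take finite sets $P_i^m\subset B_i$ containing the end points, and let the starting vectors run through $\prod_lP_l^0$. In round $m+1$ we write each value $v$ of each set $P_i^{m+1}$ in a separate step. To do so, choose $z\in B$ with $G_i(z)=v$, read a nearest point of $\prod_lP_l^m$, and let the error make up the difference.

By uniform continuity, sufficiently fine sets whose mesh tends to zero give (a), and sufficiently fine sets independent of $m$ give (b). For (c), choose the sets backwards from the last prescribed round, so that $\prod_lP^m_l$ contains all points $z$ needed in round $m+1$.

(ii) There are updates of component $i$, at times tending to infinity, whose results tend to $\limsup z_i(j)$. The vectors read in these updates have a cluster point in the box, and $G_i$ maps it to $\limsup z_i(j)$. The lower end point is treated in the same way. □

So a stably convergent operator has exactly one reproducing box, its fixed point. This is also what the usual convergence criteria provide. Baudet's criterion [1] and the nested boxes of Bertsekas [2], [3] give boxes $B^0\supset B^1\supset\dots$ shrinking to a point with $G(B^m)\subset B^{m+1}$, and a reproducing box inside $B^0$ lies in all of them. For finite state spaces, the necessity of such nested sets goes back to Üresin and Dubois [11].

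The next lemma is a version of the paths of decay of Dashkovskiy, Rüffer and Wirth [5]. We include the short proof.

**Lemma 1.5** *Let $G$ have a fixed point $z^*$ and no reproducing box other than $\{z^*\}$. Then $G$ has a trapping box. For every trapping box $C$ there are boxes $C(t)$, $0\le t\le1$, with $C(0)=\{z^*\}$ and $C(1)=C$, which are trapping for $t>0$. Their bounds are nondecreasing Lipschitz functions of $t$, with the sum of the side lengths of $C$ as a Lipschitz constant.*

**Proof:** For a nonnegative vector $s=(s_\alpha)$ let $B[s]$ be the box with bounds $z^*_\alpha+s_\alpha$, and put

$$T_\alpha(s):=\max_{z\in B[s]}G_\alpha(z)-z_\alpha^*\ \ge0 .$$

The map $T$ is continuous and isotone. If $T(s)\ge s$, then $B[s]$ is reproducing, so $s=0$. The box $B[s]$ is trapping exactly if $T(s)<s$ in every component.

For $\varepsilon>0$, Brouwer's theorem on the simplex $\sum s_\alpha=1$ gives $s$ and $\lambda>0$ with $T_\alpha(s)+\varepsilon=\lambda s_\alpha$ for all $\alpha$. If $\lambda\ge1$ for arbitrarily small $\varepsilon$, a limit point of these vectors satisfies $T(s)\ge s$ and $s\ne0$, which is impossible. Hence $\lambda<1$ for some $\varepsilon$, and then $B[s]$ is trapping.

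A trapping box $C$ contains a fixed point, again by Brouwer's theorem. So $C=B[s^0]$ with $T(s^0)<s^0$. Put $s^{m+1}:=(s^m+T(s^m))/2$. By induction $s^{m+1}<s^m$, and every $s$ with $s^{m+1}\le s\le s^m$ satisfies

$$T(s)\le T(s^m)<s^{m+1}\le s.$$

The limit of the $s^m$ is a fixed point of $T$, hence zero. Parametrize the polygon through the $s^m$ by $t=\sum s_\alpha/\sum s^0_\alpha$. □

## 2 Finite asynchronous methods

A linear iteration with matrix $T$ converges for all admissible delays exactly if $\rho(|T|)<1$, see [4]. Accordingly, the gradient method can diverge on positive definite problems [3, §6.3.2], and recent momentum methods for arbitrary delays assume a diagonally dominant Hessian [9]. Results without such an assumption change the model. For example, [6] uses step sizes adapted to the delays, and [12] uses consistent reading together with a random choice of components.

These counterexamples concern particular iterations, and Pott [10] showed that a better design can avoid them. For an equation $F(x)=0$ he adjoins an approximate inverse $X$ of the Jacobian to the unknowns:

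$$G(x,X):=\big(x-XF(x),\ X(2I-F'(x)X)\big).\tag{2}$$

This operator is pseudocontracting near $(\xi,F'(\xi)^{-1})$ for every regular root $\xi$. Locally, then, no structure of the Jacobian is needed. One might hope to obtain global convergence, at least for positive definite Jacobians, by adjoining further unknowns such as step sizes, enclosures or old iterates.

We know of no earlier result that rules this out. The general nonconvergence theorem of Jaggard, Lutz, Schapira and Wright [7] needs several limit states, whereas each of the following problems has one solution.

**Definition 2.1** Let $q(x):=|x|^2/4$, with the Euclidean norm. $\mathcal F$ is the set of all $f\in C^\infty(\mathbb R^n)$ with

$$f(x)=q(x)\quad\text{for }|x|\ge1,\qquad 0\prec f''(x)\prec I\quad\text{for all }x.\tag{3}$$

Each $f\in\mathcal F$ is strongly convex. Its gradient has exactly one root $\xi^f$, which is regular and lies in the open unit ball. The map $x\mapsto x-\nabla f(x)$ is a Euclidean contraction, so its synchronous iteration converges globally and linearly.

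**Algorithm: Finite asynchronous methods with subproblems of dimension at most $d$**

Fix integers $N,k,r$, continuous maps $\Lambda_1,\dots,\Lambda_k,\Gamma$, and an arbitrary output map $h:\mathbb R^N\to\mathbb R^n$, all independent of $f$. The values of $\Lambda_\nu$ are affine subspaces of $\mathbb R^n$ of a fixed dimension $d_\nu\le d$. For $z\in\mathbb R^N$ and $\nu=1,\dots,k$ put

$$\begin{aligned}L_\nu&:=\Lambda_\nu(z,w_1,\dots,w_{\nu-1}),\\ y_\nu&:=\text{the minimizer of }f\text{ on }L_\nu,\\ w_\nu&:=\big(y_\nu,f(y_\nu),\nabla f(y_\nu),\dots,f^{(r)}(y_\nu)\big).\end{aligned}\tag{4}$$

Carry out (1) with the operator

$$G^f(z):=\Gamma(z,w_1,\dots,w_k)\in\mathbb R^N.\tag{5}$$

The maps need only be defined for data whose Hessian entries are positive definite, so Hessians may be inverted. For $d=0$ the subspaces are points, and (4) just evaluates $f$ and its derivatives. Every update may use all variables and all of these evaluations.

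The scheme includes (2), with $F=\nabla f$ and $N=n+n^2$. It also includes Newton's method, the nonlinear Jacobi method ($d=1$), overlapping block methods with exact subproblem solves, and any fixed number of inner steps of these.

**Definition 2.2** A finite method *solves* $f$ if $G^f$ converges stably to a point $z^*$ with $h(z^*)=\xi^f$.

We shall modify convex functions by a standard logarithmic cutoff.

**Lemma 2.3** *For every $\mu\in(0,\frac12]$ there is $\lambda>1$ with the following property. Let $g_0,g_1\in C^\infty(\mathbb R^n)$ have Hessians between $0$ and $I$, and the same value and gradient at $y$. On the shell $\rho\le|x-y|\le\lambda\rho$, where $\rho>0$, let both Hessians lie between $\mu I$ and $(1-\mu)I$. Then some $g\in C^\infty(\mathbb R^n)$ equals $g_0$ for $|x-y|\le\rho$, equals $g_1$ for $|x-y|\ge\lambda\rho$, and satisfies $0\prec g''\prec I$ on the shell.*

**Proof:** Fix a smooth $\chi_0:\mathbb R\to[0,1]$ which is $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put

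$$g:=g_1+\chi\,(g_0-g_1),\qquad \chi(x):=\chi_0\Big(\frac{\ln(|x-y|/\rho)}{\ln\lambda}\Big).$$

For $\ln\lambda\ge1$ we have $|\nabla\chi|\le c/(|x-y|\ln\lambda)$ and $\|\chi''\|\le c/(|x-y|^2\ln\lambda)$ with a constant $c$. Moreover $|g_0-g_1|\le|x-y|^2$ and $|\nabla(g_0-g_1)|\le|x-y|$. Thus $g''$ differs from $\chi g_0''+(1-\chi)g_1''$ by at most $3c/\ln\lambda$, which is less than $\mu$ for large $\lambda$. □

## 3 Main results

**Theorem 3.1** *Let $n\ge2$ and $d\ge0$, and consider finite asynchronous methods with subproblems of dimension at most $d$.*

*(i) If $n\le d+2$, there is such a method which solves every $f\in\mathcal F$.*

*(ii) If $n\ge d+3$, there is none. More precisely, for every such method there is an $f\in\mathcal F$ for which $G^f$ either has no fixed point $z$ with $h(z)=\xi^f$, or has a reproducing box with more than one point.*

For (ii) we use functions which agree outside a thin neighborhood of a flat disc and have their minimizers at different points of that disc. Where trapping boxes of two such functions touch, the method has to tell the functions apart, so it has to evaluate near the disc. We shall find a contact whose fixed coordinates depend on only one parameter, which is not enough to locate a point of the disc. The idea of changing a function without changing the data already seen is that of the resisting oracles of Nemirovsky and Yudin [8].

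**Proof:** (i) Take $N=n$ and $h(z)=z$. Let $y$ minimize $f$ on $\{x:x_1=z_1,\ x_2=z_2\}$, and put

$$G^f_i(z):=z_i-\partial_if(y)\quad(i=1,2),\qquad G^f_i(z):=y_i\quad(i\ge3).$$

The function $\varphi(z_1,z_2):=f(y)$ is smooth. Its Hessian is a Schur complement of $f''$, so $0\prec\varphi''\prec I$. The first two components of $G^f$ form the map $P:=\mathrm{id}-\nabla\varphi$ of the plane. Since $P-\frac12\mathrm{id}$ is bounded, every iteration with bounded errors is bounded. By Lemma 1.4(ii) it suffices to show that a reproducing rectangle $B$ of $P$ consists of the minimizer of $\varphi$.

Let $Q(\rho)$ be the smallest rectangle with sides parallel to the axes that contains $\{\varphi\le\rho\}$. We claim that it is trapping for $\rho>\min\varphi$. Let $u$ be the upper end of its first side, and let $x_2$ lie in its second side. Then $\varphi(u,x_2)\ge\rho$, while $\varphi(v,x_2)\le\rho$ for some $v\le u$. If $v<u$, strict convexity gives $\partial_1\varphi(u,x_2)>0$. If $v=u$, the same holds because $(u,x_2)$ is the rightmost point of the level set. As $P_1$ increases with $x_1$, we get

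$$P_1(x_1,x_2)\le P_1(u,x_2)<u\qquad\text{on }Q(\rho).$$

The other three ends are treated in the same way.

Now take the least $\rho$ with $B\subset Q(\rho)$. If $\rho>\min\varphi$, then $B$ lies in the interior of $Q(\rho)$, hence in $Q(\rho')$ for some $\rho'<\rho$. So $\rho=\min\varphi$, and (i) is proved.

(ii) By Lemma 1.4(i), the second assertion implies the first. Suppose it is false for some method. Then for every $f\in\mathcal F$ the operator $G^f$ has exactly one reproducing box, a point with output $\xi^f$. We derive a contradiction in five steps.

*Step 1: Removal of the higher derivatives.* Let $\overline{\mathcal F}$ be defined like $\mathcal F$, but with $0\preceq f''\prec I$. We give it the distance $\sup(|f-g|+|\nabla f-\nabla g|)$. Two members which differ only inside disjoint small balls are close, because their Hessians are bounded.

In (4) replace all derivatives of order two and higher by those of $q$, which are constant. For $g\in\overline{\mathcal F}$, call any resulting tuple $(y_1,\dots,y_k)$ a *run of $g$ at $z$*. If $g$ has several minimizers on $L_\nu$, each of them may be chosen. Runs have two properties.

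**(R1)** A run of $g$ at $z$ is also a run of every member of $\overline{\mathcal F}$ with the same values and gradients at its points.

**(R2)** If $z^m\to z$ and $g^m\to g$, every sequence of runs of $g^m$ at $z^m$ has a subsequence converging to a run of $g$ at $z$.

Both follow by induction on $\nu$. For (R1), a point minimizes a convex function on a subspace exactly if the gradient there is orthogonal to the subspace. For (R2), the minimizers on a convergent sequence of subspaces are bounded by uniform coercivity, and their limit points are minimizers on the limit subspace. The same argument shows that the operators $G^f$ are continuous.

For $f\in\mathcal F$ the run is unique. Let $H^f(z)$ be the value of (5) for the modified data. By (R2) it is continuous in $(z,f)$.

Given $f\in\mathcal F$ and finitely many points, there is an $\hat f\in\mathcal F$, arbitrarily close to $f$, which has at these points the values and gradients of $f$ and the higher derivatives of $q$. Points with $|y|\ge1$ need no change. Around each other point apply Lemma 2.3 in a small ball, with $g_1=f$ and with $g_0-q$ affine. We call $\hat f$ a *flattening* of $f$ at these points.

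Let $B$ be reproducing for $H^f$. Choose $2N$ points of $B$ at which the components of $H^f$ take the end points of the sides. Flatten $f$ at $\xi^f$ and at all points of the corresponding runs. Then $G^{\hat f}=H^f$ at the $2N$ chosen points, so $B$ is reproducing for $G^{\hat f}$. Consequently

$$\text{every reproducing box of }H^f\text{ is a point with output }\xi^f.\tag{6}$$

In particular $H^f$ has at most one fixed point.

Since $H^q=G^q$, Lemma 1.5 gives a trapping box $C_*$ for $H^q$. Let $\mathcal U$ be the set of all $f\in\mathcal F$ such that $C_*$ is trapping for $H^f$. It is nonempty and open in $\mathcal F$. For $f\in\mathcal U$, Brouwer's theorem gives a fixed point $z^f\in C_*$ of $H^f$. By uniqueness and compactness, $z^f$ depends continuously on $f$.

*Step 2: A class on which the fixed point depends only on the root.* For $f\in\mathcal U$ consider the list $(\xi^f,y_1,\dots,y_k)$ formed by the root and the run at $z^f$. It depends continuously on $f$. Choose $f_*\in\mathcal U$ for which it has the largest number of different entries, and put $\xi_*:=\xi^{f_*}$ and $\gamma:=\min f_*$. Flattening at these entries changes neither the fixed point nor the list. We may therefore assume that

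$$f_*(x)=\gamma+q(x-\xi_*)\qquad\text{near }\xi_*.\tag{7}$$

For $f$ near $f_*$, different entries of the list stay different. By maximality, equal entries stay equal.

Let $U$ be a small open ball around $\xi_*$, inside the unit ball, on which (7) holds. Put

$$\mathcal F_U:=\{f\in\mathcal F:\ f=f_*\text{ outside }U,\ \min f=\gamma\}.$$

If $U$ is small enough, then $\mathcal F_U\subset\mathcal U$, and for $f\in\mathcal F_U$ every point of the run at $z^f$ either equals $\xi^f$ or lies outside $U$. By (R1), two members of $\mathcal F_U$ with the same root have the same fixed point. So we can write

$$z^f=\zeta(\xi^f)\qquad\forall f\in\mathcal F_U.\tag{8}$$

Let $\chi$ be a smooth cutoff supported in $U$ and equal to $1$ near $\xi_*$. For $b$ in a sufficiently small open ball $U'\subset U$ around $\xi_*$, the function

$$f_*+\chi\cdot\big(q(\cdot-b)-q(\cdot-\xi_*)\big)$$

belongs to $\mathcal F_U$, has the root $b$, and depends continuously on $b$. Thus $\zeta:U'\to C_*$ is defined and continuous. It is injective, because $h(\zeta(b))=b$.

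*Step 3: A disc of minimizers in general position.* Let $D$ be a closed two-dimensional disc centered at the origin, with a small radius fixed below. A *valley* is a pair $(R,g)$, consisting of a rigid motion $R$ and a function $g\in\overline{\mathcal F}$, such that $V:=RD$ lies in $U'$ and

$$g=f_*\text{ outside }U,\qquad g=\gamma\text{ and }\nabla g=0\text{ on }V,\qquad g''\succ0\text{ outside }V.\tag{9}$$

Valleys exist. Let $\omega$ be the support function of the unit disc $D_1$ in a coordinate plane. Take a smooth $\psi$ with $\psi=0$ on $(-\infty,0]$, $0<\psi''\le\frac12$ on $(0,\infty)$, and $\psi''=\frac12$ on $[1,\infty)$. With the normalized measure on the unit sphere, put

$$g_0(x):=\int\psi\big(\theta^tx-\omega(\theta)\big)\,d\theta .$$

Then $g_0$ and its gradient vanish on $D_1$. Its Hessian $\int\psi''\,\theta\theta^t\,d\theta$ is at most $\frac12I$ and is positive definite outside $D_1$. It is uniformly positive definite for $|x|\ge4$, since then $\psi''=\frac12$ on the cap $\theta^tx\ge|x|/2$. Join $g_0$ to $q$ by Lemma 2.3, with $y=0$ and $\rho=4$, and call the result $g_2$. For small $\varepsilon$, the function $\gamma+\varepsilon^2g_2((x-\xi_*)/\varepsilon)$ on $U$, continued by $f_*$, gives a valley with $D=\varepsilon D_1$.

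We give the set $\mathcal V$ of valleys the usual topology in $R$ and the $C^\infty$ topology in $g-f_*$. The smooth functions vanishing outside $U$ form a Fréchet space. The last condition in (9) is the intersection over $m$ of the open conditions that $g''\succ0$ at all points of $\overline U$ with distance at least $1/m$ from $V$. Each other condition is open or closed. Hence $\mathcal V$ is a $G_\delta$ subset of a complete metric space, and Baire's theorem holds in it.

For $b\in U'$, $S\subset\{1,\dots,N\}$ and $v\in\mathbb Q^N$, let $z(b,S,v)$ be the vector with entries $\zeta_i(b)$ for $i\in S$ and $v_i$ for $i\notin S$. We claim that there is a valley such that all $b$ in a residual subset of the relative interior of $V$ have the following property.

**(P)** For all $S$ and $v$, no run of $g$ at $z(b,S,v)$ has a point in $V\setminus\{b\}$.

Fix $S$, $v$ and $m\in\mathbb N$. Consider the triples $(R,g,\beta)$, with $\beta$ in the relative interior of $D$, for which no run of $g$ at $z(R\beta,S,v)$ has a point $y\in V$ with $|y-R\beta|\ge1/m$. By (R2) they form an open set $O$. We show that, for fixed $\beta$, the valleys with $(R,g,\beta)\in O$ are dense in $\mathcal V$.

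Start from any valley and put $b:=R\beta$. We perturb it $k$ times, keeping $b$ and hence $z(b,S,v)$ fixed. Suppose that $L_1,\dots,L_{\nu-1}$ already meet $V$ at most in $b$. Then $y_1,\dots,y_{\nu-1}$ are unique, because a segment of minimizers would have to lie in $V$. So $L_\nu$ is determined.

The affine hull of $L_\nu\cup\{b\}$ has dimension at most $d+1\le n-2$. Therefore there are rotations $\Theta$ about $b$, arbitrarily near the identity, such that $\Theta V$ meets this hull only in $b$. Take a smooth cutoff $\chi$ supported in $U$, equal to $1$ near $V$ and to $0$ near those of $y_1,\dots,y_{\nu-1}$ which differ from $b$. Put

$$\tilde g:=g+\chi\cdot(g\circ\Theta^{-1}-g).$$

As $\Theta$ tends to the identity, $\tilde g\to g$ in $C^\infty$. On a fixed open neighborhood of $V$ we have $\tilde g=g\circ\Theta^{-1}$. On the compact remainder of $\overline U$, the inequalities $0\prec g''\prec I$ persist. So $(\Theta R,\tilde g)$ is a valley for $\Theta$ near the identity.

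An earlier subspace either misses $V$ or meets the plane of $V$ only in $b$, and both properties persist under small rotations about $b$. The values and gradients at $y_1,\dots,y_{\nu-1}$ are unchanged. Hence $L_1,\dots,L_\nu$ are unchanged, and now all of them meet the new disc at most in $b$. After $k$ such perturbations we have reached $O$.

Apply Baire's theorem to all $S,v,m$ and a countable dense set of points $\beta$. For the resulting valley, each set $\{\beta:(R,g,\beta)\in O\}$ is open and dense. The intersection of these sets gives (P).

From now on this valley is fixed. A vector $z$ is called *blind* if no run of $g$ at $z$ has a point in $V$.

*Step 4: Touching boxes share no blind vector.* Let $\chi_m$ be smooth cutoffs, equal to $1$ near $V$ and supported in $U$ within distance $1/m$ of $V$. For $a\in V$ put

$$f^{a,m}(x):=g(x)+\varepsilon_m\,\chi_m(x)\,|x-a|^2 .$$

For sufficiently small $\varepsilon_m>0$ this function belongs to $\mathcal F_U$ and has the root $a$. Indeed, near $V$ we add $2\varepsilon_mI$ to the Hessian, and elsewhere $g''$ is uniformly positive definite.

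Write $H^{a,m}$ for its operator. By (6), (8) and Lemma 1.5, there are boxes $C^{a,m}(t)$ leading from $\{\zeta(a)\}$ to $C_*$, which are trapping for $H^{a,m}$ when $t>0$. Their bounds have a common Lipschitz constant. For each $a$, pass to a subsequence for which the bounds converge uniformly in $t$, and renumber it. Then $f^{a,m}$ still equals $g$ at all points farther than $1/m$ from $V$. We obtain limit boxes $C^a(t)$ with continuous nondecreasing bounds $c^a_\alpha(t)$, and

$$C^a(0)=\{\zeta(a)\},\qquad C^a(1)=C_* .$$

They have the following property for all $a,b\in V$.

**(T)** If $t>0$ and $C^a(t)\cap C^b(\tau_0)=\emptyset$, there is $\tau>\tau_0$ such that $C^a(t)\cap C^b(\tau)$ is nonempty and contains no blind vector.

For large $m$ the boxes $C^{a,m}(t)$ and $C^{b,m}(\tau_0)$ are disjoint. Let $\tau_m>\tau_0$ be the least parameter for which

$$K_m:=C^{a,m}(t)\cap C^{b,m}(\tau_m)$$

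is nonempty. By minimality, these two boxes have disjoint interiors. Both are trapping for their respective operators, so

$$H^{a,m}(z)\ne H^{b,m}(z)\qquad\forall z\in K_m.\tag{10}$$

Along a subsequence $\tau_m\to\tau$. The bounds of a nonempty intersection of boxes are the minima of their bounds. Hence $K_m$ converges to the nonempty box $C^a(t)\cap C^b(\tau)$, and $\tau>\tau_0$.

Suppose this box contains a blind vector $z$, and take $z^m\in K_m$ with $z^m\to z$. By (R2), for large $m$ the runs of $g$ at $z^m$ keep a fixed positive distance from $V$. By (R1) they are then runs of both $f^{a,m}$ and $f^{b,m}$, with the same data. This contradicts (10) and proves (T).

*Step 5: A contact which does contain a blind vector.* Topological terms now refer to the plane of $V$. By shrinking at most $N$ times, we find an open disc $W\subset V$ on which each $\zeta_i$ is either constant, or not constant on any nonempty open subset. Let $E$ be the set of indices of the first kind. Since $\zeta$ is injective, $E$ does not contain all indices.

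For $b\in W$ let $t_b$ be the largest $t$ for which $C^b(t)$ has a side of length zero with index outside $E$. Put

$$A_b:=\{\alpha:\ c^b_\alpha(t_b)=\zeta_\alpha(b)\},$$

and choose a rational $\eta_b>0$ with $c^b_\alpha(t_b)>\zeta_\alpha(b)+\eta_b$ for all $\alpha\notin A_b$. There are only countably many possible pairs $(A_b,\eta_b)$. By Baire's theorem we may shrink $W$ so that one pair $(A,\eta)$ occurs on a dense subset $Y$ of $W$, and so that every $\zeta_i$ varies by less than $\eta$ on $W$.

Fix $a\in Y$, write $c_\alpha:=c^a_\alpha$, and put

$$M:=\{\alpha:\ -\alpha\in A,\ |\alpha|\notin E\}.$$

Some side of $C^a(t_a)$ with index $i_0\notin E$ has length zero, so $M$ contains both $i_0$ and $-i_0$. For $\Sigma\subset M$ define

$$\begin{aligned}Z_\Sigma&:=\{x\in W:\ \text{there is }t\in[0,1]\text{ with }\zeta_\alpha(x)=c_\alpha(t)\ \ \forall\alpha\in\Sigma\},\\ S_\Sigma&:=E\cup\{|\alpha|:\alpha\in\Sigma\}.\end{aligned}$$

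The set $Z_\Sigma$ is closed in $W$. We claim that all $p\in W$ outside a meager set have these three properties:

(a) $\zeta_{i_0}(p)\ne\zeta_{i_0}(a)$.

(b) No $\zeta_\alpha$ with $\alpha\in M$ has a local maximum on $W$ at $p$.

(c) Whenever $p\in Z_\Sigma$, all vectors $z(p,S_\Sigma,v)$ with $v\in\mathbb Q^N$ are blind.

The level sets of the functions in (a) and (b) are nowhere dense. A function on a disc has only countably many local maximum values, each being its maximum on a member of a countable base. This settles (a) and (b).

For (c), fix $\Sigma$ and $v$, and abbreviate $z(x):=z(x,S_\Sigma,v)$. Let $X$ be the set of all $x\in Z_\Sigma$ which have property (P) and for which $z(x)$ is not blind. It suffices to show that $X$ is nowhere dense.

Suppose that $X$ is dense in an open disc $W'\subset W$. Then $W'\subset Z_\Sigma$. Since the $c_\alpha$ are nondecreasing, the single number

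$$\sigma(x):=\sum_{\alpha\in\Sigma}\zeta_\alpha(x)$$

determines all of its summands for $x\in W'$. Hence it determines $z(x)$.

By (P), each $x\in X$ is a point of some run at $z(x)$. By (R2) the same holds for each $x\in W'$. Now let $x_0\in X\cap W'$, and let $x\in W'$ satisfy $\sigma(x)=\sigma(x_0)$. Then $x$ is a point of a run at $z(x)=z(x_0)$, and (P) gives $x=x_0$.

Thus the continuous function $\sigma-\sigma(x_0)$ has no zero on the connected set $W'\setminus\{x_0\}$. So $x_0$ is the unique maximum point or the unique minimum point of $\sigma$ on $W'$. It follows that $X\cap W'$ has at most two elements, contrary to density. This settles (c).

Fix $p$ with (a), (b) and (c). Let $t$ be the least parameter with

$$\zeta_\alpha(p)\le c_\alpha(t)\qquad\forall\alpha\in M.\tag{11}$$

It exists because $\zeta(p)\in C_*$. By (a), (11) fails at $t_a$, so $t>t_a\ge0$. By minimality, equality holds in (11) for some $\alpha_0\in M$. By (b) and the density of $Y$, there are points $b\in Y$ arbitrarily near $p$ with

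$$\zeta_{\alpha_0}(b)>c_{\alpha_0}(t).\tag{12}$$

Choose $b$ so near $p$ that every strict inequality in (11) holds strictly for $b$ as well.

Since $-\alpha_0\in A$, all $z\in C^b(t_b)$ satisfy $z_{\alpha_0}\ge\zeta_{\alpha_0}(b)$. By (12), $C^a(t)$ and $C^b(t_b)$ are disjoint. So (T) gives $\tau>t_b$ such that

$$K:=C^a(t)\cap C^b(\tau)$$

is nonempty and contains no blind vector.

Let $i\notin E$ be an index for which the side $K_i$ is a single point. Since $t>t_a$ and $\tau>t_b$, the $i$-th sides of both boxes have positive length. They therefore meet in opposite end points. For $\alpha=i$ or $\alpha=-i$ this means that $z_\alpha=c_\alpha(t)$ on $K$, and

$$c_\alpha(t)=-c^b_{-\alpha}(\tau)\le-c^b_{-\alpha}(t_b)\le\zeta_\alpha(b).\tag{13}$$

If $-\alpha$ were not in $A$, we would get

$$c_\alpha(t)<\zeta_\alpha(b)-\eta<\zeta_\alpha(a)=c_\alpha(0),$$

which is impossible. Hence $\alpha\in M$. By (13) and the choice of $b$, inequality (11) is not strict for this $\alpha$. So $\zeta_\alpha(p)=c_\alpha(t)$ and $K_i=\{\zeta_i(p)\}$.

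Let $\Sigma$ be the set of signed indices obtained in this way. Then $p\in Z_\Sigma$. For $i\in E$ we also have $\zeta_i(p)=\zeta_i(a)=\zeta_i(b)\in K_i$. Every side of $K$ with index outside $S_\Sigma$ has positive length and contains a rational number. Therefore $K$ contains a vector $z(p,S_\Sigma,v)$ with $v\in\mathbb Q^N$. By (c) this vector is blind, a contradiction. □

The theorem carries over to every larger class of problems. With $F=\nabla f$ and $d=0$, it shows that for $n\ge3$ no finite method converges stably to the root of every smooth strongly monotone $F$, or to the fixed point of every smooth Euclidean contraction. By scaling, the unit ball in (3) may be replaced by a ball of any radius. So it does not help to know the root in advance to a prescribed accuracy.

By Lemma 1.4(i), a reproducing box with more than one point has further consequences. Regulated iterations oscillate with a fixed amplitude under arbitrarily small errors, with a delay bound depending on the size of the errors. Exact iterations from starting vectors in this box keep that amplitude for arbitrarily many rounds.

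Two kinds of additional information remove the obstruction in every dimension.

The first is the M-matrix structure. If the off-diagonal entries of $f''$ are nonpositive everywhere, the map $x\mapsto x-\nabla f(x)$ is isotone. A reproducing box with lower corner $l$ and upper corner $u$ then satisfies $\nabla f(u)\le0\le\nabla f(l)$, and strong convexity gives $l=u$. Stable convergence follows as in the proof of (i). Thus a structural assumption which (2) makes unnecessary near the root does matter for global convergence.

The second is a known bound $f''\succeq\mu I$ with $\mu>0$. Then $k$ gradient steps within each update give a contraction in the maximum norm as soon as $\sqrt n\,(1-\mu)^k<1$. Theorem 3.1 says that for $n\ge d+3$ no single finite method serves for all $\mu$, although the synchronous gradient method does. It gives no lower bound for the size of a method designed for one given $\mu$.

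**Remark:** The proof uses the model of Definitions 1.1 and 1.2. It does not cover discontinuous updates, groups of variables which are always read together (such as a value with its time stamp), or models in which a component always sees its own current value. It also leaves open whether a method can exist whose auxiliary variables need not converge, or which converges only in exact arithmetic and without a uniform bound on the number of rounds.
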